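# Packet Classification with Few Overlapping Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A linked list classifies packets in linear memory but needs linear time, while fast decision trees replicate rules. We study how much of this tradeoff remains for a static set of $n$ rules when no packet matches more than $k$ of them.

For every fixed number $d$ of range fields with $U$ values each, we achieve lookup time $O(\log\log U+k^{c}\log\log n)$ on the word RAM, where $c=\max\{2^d,4d+1\}$. The classifier is deterministic with $O(n\log^\varepsilon n)$ words of memory, or errs with probability at most $2^{-\sqrt{\log n}}$ per packet with $O(n)$ words. For constant $k$ this time is optimal. A deterministic version with $O(n)$ words replaces $\log\log n$ by a constant power of it. In previously published bounds for near-linear memory, the exponent of $\log n$ grows with $d$.

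A polynomial dependence on $k$ is necessary. With near-linear memory and $k$ up to about $\log n/\log\log n$, deterministic classifiers need $\Omega(k)$ memory accesses, and those based on tuple space search need $\Omega(k^{d-1})$.

For any number of fields, a tree that stores each rule once visits $O(k\,(n/k)^{1-1/(2\log 4d)})$ nodes. For disjoint rules and $\log^2n\le d\le n$, this is optimal among decision forests of polynomial size, up to the constant in the exponent and a logarithmic factor.

## 1 Introduction

A packet classifier stores prioritized rules, each specifying a range of values in several header fields, and finds the highest priority rule that matches a packet [3]. The simplest classifier scans a list of the rules. Faster ones cut the header space into regions, and they pay in memory whenever a cut passes through a rule.

Pacut, Vanerio, Addanki, Pourdamghani, Rétvári and Schmid [1] proposed to keep the list and adapt its order to the traffic. The order is constrained by *dependencies*: of two overlapping rules, the one with higher priority must come first. Their algorithm Move-Recursively-Forward is 4-competitive among lists. In their experiments it uses about a tenth of the memory of decision trees, but it falls behind them on large rulesets and on traffic with low locality. No list can avoid this. Uniformly random requests cost $\Omega(n)$ each, even with no dependencies at all.

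That work relies on the observation that dependencies are scarce [4]. A related observation is that even in large rulesets, any one packet matches only a few rules [2]. This leads to our question:

> *If few rules overlap at any point, can a classifier have the memory of a list and be fast on every packet?*

We measure overlap by the *ply* $k$, the largest number of rules that match one packet. Pairwise intersecting boxes have a common point, so $k$ is also the size of the largest clique in the dependency graph.

Small ply is a weak assumption. Ply 2 allows $\Theta(n^2)$ dependencies, and it allows a dependency path through all the rules, which leaves a list with only one feasible order. With three fields, a ruleset of ply 2 cannot always be split into a bounded number of sets of disjoint rules [15].

### 1.1 Contributions

**Doubly logarithmic lookups.** For every fixed number of fields, we classify packets in time $O(\log\log U+\mathrm{poly}(k)\log\log n)$ with near-linear memory (Theorem 1). The memory becomes linear if we allow either a small error probability or a higher power of $\log\log n$. Thus the number of fields affects the power of $k$, and no power of $\log n$ remains.

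**Paying only for dependencies.** In the deterministic bounds, $k$ can be replaced by the ply among the matched rule and the rules that must precede it in a list (Theorem 8). This version applies to every ruleset.

**Lower bounds.** For deterministic classifiers with near-linear memory and $k=O(\log n/\log\log n)$, we show that $\Omega(k)$ memory accesses are necessary (Theorem 9). Schemes whose tables are indexed by prefixes of the packet need $\Omega(k^{d-1})$ accesses, whatever they precompute (Theorem 10).

**Many fields.** When $d$ is large, a tree without replication beats a list by a factor $\Omega\bigl((n/k)^{1/(2\log 4d)}\bigr)$ (Theorem 12). For disjoint rules and $\log^2 n\le d\le n$, no decision forest of polynomial size gains more than $n^{O(1/\log d)}\log n$ (Theorem 11).

All our structures are static. The constants in Theorem 1 grow at least doubly exponentially with $d$, so that result is asymptotic. The constants in Theorem 12 are small and independent of $d$.

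### 1.2 Related Work

**Point location and rectangle stabbing.** In the plane, Chan [10] locates a point among disjoint rectangles in $O(\log\log U)$ time and linear space. This extends to bounded ply, since rectangles of ply $k$ split into $O(k^2)$ disjoint families [14].

The closest work in higher dimensions is by Chan, Nekrich, Rahul and Tsakalidis [11]. With linear space and logarithmic word size, they obtain time $O(\log n/\log\log n)$ for disjoint boxes in three dimensions and leave its optimality open. For overlapping boxes in three dimensions they obtain $O((\log n/\log\log n)^2)$ plus the output size. For disjoint boxes in $d$ dimensions they obtain $O(\log^{d-2}n)$. Time polynomial in $\log\log U$ was known for three-dimensional boxes that tile the space [11, 12]. For unrestricted overlap, reporting on a pointer machine in linear space takes $\Omega(\log^{d-1}n)$ time [13].

**Packet classification.** Tuple space search [6] keeps one hash table for each vector of prefix lengths. With additional entries called *markers*, the lengths can be binary searched for one field [7] and for conflict-free rules on two fields [8]. The paper [6] also gives lower bounds for a specific use of markers, with no bound on the ply. Fast lookups for arbitrary rulesets with fixed $d$ are possible with memory $n^{1+\varepsilon}$ [9].

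**High dimensions.** Box-trees answer point queries in time $O(n^{1-1/d})$ plus the output size [16]. For $d=a\log n$, the published structures for range searching and partial match save a factor $n^{1/\tilde O(a)}$ [17, 18]. They need no assumption on overlap, but this factor is constant once $d\ge\log^2n$.

**Techniques.** We borrow several ideas.

- Markers come from [7].
- Dropping a dimension for boxes that touch a wall, and letting bit lengths decrease geometrically, are used in [11].
- Labeling objects by their heights in several partial orders is standard in geometric Ramsey theory [19].
- Lemma 4 is a relative of the box covering theorem of Bárány and Lehel [20].
- Lemma 5 uses iterative reweighting [21].

### 1.3 Organization

Section 2 gives the model and the main theorem. Section 3 presents the lookup algorithm, and Section 4 stores its tables. Section 5 proves the lower bounds in terms of the ply. Section 6 treats many fields, and Section 7 concludes.

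## 2 Classification with Bounded Ply

**The rules and the packets.** A packet is a point $q\in\{0,\dots,U-1\}^d$. A rule is a product of intervals $r=r_1\times\dots\times r_d$, and it matches $q$ if $q\in r$. The $n$ rules have distinct priorities.

**The dependencies.** As in [1], a rule $r'$ is a dependency of $r$ if it overlaps $r$ and has higher priority. The *ancestors* of $r$ are the rules reachable from $r$ through dependencies, including $r$ itself. A list is *feasible* if every rule comes after its dependencies.

**The cost model.** We use the word RAM with words of at least $\log U$ and $\log n$ bits. Logarithms are binary. Until Section 6, hidden constants may depend on $d$ and $\varepsilon$ but not on $k$, and we assume that $n$ is sufficiently large.

**Theorem 1.** *Fix $d\ge1$ and $\varepsilon>0$, and let $c=\max\{2^d,4d+1\}$. For any $n$ rules of ply at most $k$, we can build structures with the following bounds in expected polynomial time. A lookup finds all matching rules, and hence the best one.*

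| | Memory (words) | Worst-case lookup time | Error probability |
|---|---|---|---|
| (a) | $O(n\log^\varepsilon n)$ | $O(\log\log U+k^c\log\log n)$ | $0$ |
| (b) | $O(n)$ | $O(\log\log U+k^c\log\log n)$ | at most $2^{-\sqrt{\log n}}$ |
| (c) | $O(n)$ | $O(\log\log U)+k^c(\log\log n)^{O(1)}$ | $0$ |

*In (b) the bound holds for each fixed packet, over the random choices made in preprocessing. The only possible error is to miss a matching rule.*

## 3 Searching the Space of Prefix Lengths

**Analysis overview.** A matching rule can be retrieved by hashing once we know a vector of $d$ prefix lengths. We search for this vector by probing products of prefixes of the packet. The ply bound lets each probe exclude one of three orthants of length vectors (Section 3.2). Although we cannot choose which one, $O(\log\log n)$ probes narrow down one coordinate to a constant number of options (Section 3.3). We then recurse (Section 3.4).

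### 3.1 Preliminaries and Notation

**Rank space.** In each field, let $e_1<e_2<\cdots$ be the distinct endpoints of the rules. Map $e_j$ to $4j$. Map any other value to $4j+2$, where $j$ is the number of endpoints below it. Replace each interval $[e_j,e_{j'}]$ by $[4j-1,4j'+1]$.

This preserves matches and pairwise overlaps, and therefore the ply. Mapping a packet takes $O(\log\log U)$ time with linear memory [24]. From now on coordinates have $w$ bits, where $w=\Theta(\log n)$ is the least power of two with $2^w>8n+2$.

**Cells.** For $0\le u\le w$, let $[x]_u$ be the set of integers that share their first $u$ bits with $x$. This is a *dyadic interval* of *depth* $u$. Its smallest and largest elements are its *walls*. Two dyadic intervals are nested or disjoint. A *cell* is a product of $d$ dyadic intervals.

**Values $\ell_i$ and $t_i$.** For a rule $r$ and a point $z\in r$, define
$$\ell_i(r)=\max\{u: r_i\subseteq[z_i]_u\},\qquad t_i(r,z)=\max\{u:[z_i]_u\not\subseteq r_i\}.$$
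The first value does not depend on $z$. The interval $[z_i]_{t_i+1}$ is the maximal dyadic subinterval of $r_i$ containing $z_i$.

**Lemma 2.** *For $z\in r$ we have $0\le\ell_i\le t_i<w$. Moreover:*

1. *If $u\le t_i$ or $u=\ell_i+1$, then $[z_i]_u$ contains an endpoint of $r_i$.*
2. *If $u>\ell_i$, then $r_i$ contains a wall of $[z_i]_u$.*

*Proof.* The interval $r_i$ has several elements and starts at an odd number, so it is not dyadic. Hence $[z_i]_{\ell_i}\not\subseteq r_i$, which gives $\ell_i\le t_i$. Since $[z_i]_w\subseteq r_i$, we have $t_i<w$.

If an interval meets another and is not contained in it, then it contains an endpoint of the other. This gives the second claim, and the first claim for $u\le t_i$. Finally, by maximality of $\ell_i$, each half of $[z_i]_{\ell_i}$ contains an endpoint of $r_i$. ∎

**Names.** The *home* of $r$ is the smallest cell containing it. Its depth vector is $\ell(r)$. Rules with the same home all contain the point whose coordinates are the last elements of the left halves of its sides. So at most $k$ rules share a home.

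We keep the rules in buckets indexed by their homes, using perfect hashing [25]. The *name* of $r$ consists of $\ell(r)$ and the position of $r$ in its bucket. Given the name and a packet $q\in r$, we compute the home and retrieve $r$ in constant time. Every retrieved rule is checked against $q$, so a wrong name does no harm.

If $k>w^{1/4}$, we scan the buckets for all $w^d$ possible vectors $\ell$. This takes time $O(kw^d)=O(k^{4d+1})$ and proves Theorem 1 in that case. From now on, $k\le w^{1/4}$.

### 3.2 What Does One Probe Reveal?

Fix a nonempty set $E$ of fields, called *free*. For a rule $r$ and $z\in r$, the *$E$-piece* of $r$ at $z$ is the box $P$ with
$$P_i=[z_i]_{t_i(r,z)+1}\quad(i\in E),\qquad P_i=\{z_i\}\quad(i\notin E).$$
The $E$-pieces of a rule partition it.

For $S\subseteq E$, order the $E$-pieces of all rules by setting $P\prec_S P'$ when
$$P_i\subsetneq P_i'\ \ (i\in S),\qquad P_i\supsetneq P_i'\ \ (i\in E\setminus S),\qquad P_i=P_i'\ \ (i\notin E).$$
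This is a strict partial order. The *height* $h_S(P)$ is the number of pieces in a longest chain ending at $P$.

An *$E$-face* $\Phi$ of a cell is obtained by replacing each side outside $E$ by one of its walls. An $E$-piece $P$ that meets $\Phi$ has *type* $\{i\in E:P_i\subsetneq\Phi_i\}$. In the other free fields, $P_i\supseteq\Phi_i$. Let $\lambda_S(\Phi)$ be the largest height $h_S$ of a piece that meets $\Phi$ and has type $S$, or $0$ if there is no such piece.

**Lemma 3.** *All heights lie in $\{1,\dots,k\}$. Let $P$ be an $E$-piece that meets an $E$-face $\Phi$.*

1. *If $h_S(P)>\lambda_S(\Phi)$, then the type of $P$ is not $S$.*
2. *If $h_S(P)\le\lambda_S(\Phi)$, then the type of $P$ is not $E\setminus S$.*

*Proof.* The pieces in a chain are nested in each field, so they have a common point. They are distinct, and hence belong to distinct rules. So a chain has at most $k$ pieces.

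The first claim is the definition of $\lambda_S$. For the second, we have $\lambda_S(\Phi)\ge1$, so some piece $P'$ of type $S$ attains it. Suppose $P$ has type $E\setminus S$. Then $P'_i\subsetneq\Phi_i\subseteq P_i$ for $i\in S$, and $P_i\subsetneq\Phi_i\subseteq P'_i$ for $i\in E\setminus S$. Outside $E$ both pieces agree with $\Phi$. Thus $P'\prec_S P$ and $h_S(P)>\lambda_S(\Phi)$, a contradiction. ∎

The algorithm will try all possible heights of the piece it is looking for. For the right guess, one stored number excludes one of two complementary types.

**Scales.** Fix powers of two $w=g_0>g_1>\dots>g_s=1$, to be chosen in Section 4, and put $K_j=g_{j-1}/g_j$. A *block of level $j$* is a set of depths $\{a,\dots,a+g_j-1\}\subseteq\{0,\dots,w-1\}$ with $g_j\mid a$. A block of level $j-1$ splits into $K_j$ *children* of level $j$.

For $1\le j\le s$ and $0\le\ell<w$, define
$$\Lambda_j(\ell)=\{\text{multiples of }g_j\text{ in }[a,a+g_{j-1}]\},\qquad\text{where }a=g_{j-1}\lfloor \ell/g_{j-1}\rfloor .$$
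Write $\Lambda_{\le j}(\ell)=\Lambda_1(\ell)\cup\dots\cup\Lambda_j(\ell)$. Note that $\ell+1\in\Lambda_s(\ell)$.

**Markers.** Let $\mathcal C_j$ be the set of cells $Q$ with the following property: for some rule $r$, the cell $Q$ contains a vertex of $r$, and its depth in each field $i$ lies in $\Lambda_{\le j}(\ell_i(r))$. Then
$$|\mathcal C_j|\le 2^d n\Bigl(\sum_{m\le j}(K_m+1)\Bigr)^d. \tag{1}$$

The *markers* are the cells of $\mathcal C_s$. The *record* of a marker holds:

- the values $\lambda_S(\Phi)$ for all nonempty $E$, all its $E$-faces $\Phi$, and all $S\subseteq E$;
- for each of its $2^d$ corners, the names of the rules containing that corner.

A record takes $O(k\log w)=O(w^{1/3})$ bits. A *probe* of a cell returns its record, or reports that the cell is not a marker.

### 3.3 Where Should We Probe?

Consider a finite grid whose axes are indexed by $E$. A *slab* is a set $\{x:x_i=a\}$. For a grid point $p$ and $F\subseteq E$, define the orthant
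$$O(p,F)=\{x:\ x_i\ge p_i\text{ exactly for the }i\in F\}.$$

A *question* is a pair $(p,S)$ with $\min E\in S\subseteq E$. An *answer* to it is one of $O(p,E)$, $O(p,S)$ and $O(p,E\setminus S)$. The answer is *truthful for $x$* if it does not contain $x$.

**Lemma 4.** *There is $\delta>0$, depending only on $d$, such that for every probability measure on the grid, either some slab has measure at least $\delta$, or there is a question whose three answers all have measure at least $\delta$.*

*Proof.* Put $M=2^{2^{d-1}}+1$, $\theta=1/(8dM)$ and $\delta=(\theta/2)^d/2$. Suppose every slab has measure below $\delta$, and so below $\theta$.

Along each axis, greedily group consecutive slabs into *bands* of measure below $2\theta$, all but the last of measure at least $\theta$. There are at most $2/\theta$ bands per axis, so the bands cut the grid into at most $(2/\theta)^d$ boxes. Call a box *heavy* if it has measure at least $\delta$. The heavy boxes have total measure at least $1/2$.

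We can greedily select $M$ heavy boxes, no two in a common band. Indeed, the bands of the boxes selected so far have total measure below $2\theta dM=1/4$.

Sort the selected boxes along the first axis, and apply the Erdős–Szekeres theorem to each remaining axis in turn. Each application keeps a monotone subsequence of $m+1$ boxes out of $m^2+1$. At least three boxes $C',C,C''$ remain, with $C$ strictly between the other two on every axis.

Let $p$ be the lowest corner of $C$, and let $S$ be the set of axes on which $C'$ lies above $C$. After exchanging $C'$ and $C''$ if necessary, $\min E\in S$. Then $C\subseteq O(p,E)$, $C'\subseteq O(p,S)$ and $C''\subseteq O(p,E\setminus S)$. ∎

**Lemma 5.** *On a grid with $N\ge2$ points, there is a deterministic strategy that asks $O(\log N)$ questions and outputs at most $4d/\delta$ slabs. Every point for which all the answers were truthful lies in one of these slabs.*

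*Proof.* Give each point weight 1, and play $T=\lceil4\delta^{-1}\log N\rceil$ rounds. In each round, apply Lemma 4 to the normalized weights. If it gives a slab, *select* that slab and halve the weights in it. Otherwise, ask the question it gives and halve the weights in the answer. At the end, output the slabs that were selected at least $\delta T/(4d)$ times. There are at most $4d/\delta$ of them.

Each round multiplies the total weight by at most $1-\delta/2$. If the weight of $x$ is halved $m$ times, then $2^{-m}\le N(1-\delta/2)^T$, so
$$m\ge \delta T/2-\log N\ge\delta T/4 .$$
If all answers were truthful for $x$, then all these halvings came from selected slabs. Only $|E|\le d$ slabs contain $x$, so one of them is output. ∎

The strategy depends only on the grid. Our grids have at most $w^d$ points, so each strategy is a ternary tree with $w^{O(1)}$ nodes. We precompute all these trees in $w^{O(1)}=O(n)$ words. Choosing the next question then takes constant time.

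### 3.4 Algorithm Narrow-or-Freeze

A *state* consists of a point $z$, a set $E$ of free fields, and the following data:

- a block $I_i$ for each $i\in E$;
- a depth $\alpha_i$ for each $i\notin E$, such that $z_i$ is a wall of $[z_i]_{\alpha_i}$;
- if $E\neq\emptyset$, a *guess* $\eta_S\in\{1,\dots,k\}$ for each $S$ with $\min E\in S\subseteq E$.

A lookup calls SEARCH with $z=q$, all fields free and all $I_i=\{0,\dots,w-1\}$, once for each vector of guesses.

**Procedure FREEZE$(i,\alpha)$.** For each wall $e$ of $[z_i]_\alpha$ and each vector of guesses for $E\setminus\{i\}$, call SEARCH with $i$ removed from $E$, with $z_i=e$ and with $\alpha_i=\alpha$.

**Procedure SEARCH.**

1. If $E=\emptyset$, probe the cell $\prod_i[z_i]_{\alpha_i}$. If it is a marker, try the names listed for its corner $z$, and report the retrieved rules that match $q$. Return.
2. If some free field $i$ has $I_i=\{a\}$, run FREEZE$(i,a+1)$ for one such field and return.
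3. Otherwise, run the strategy of Lemma 5 on the grid whose $i$-th axis consists of the children of $I_i$, in increasing order. Answer its questions as described below. Each output slab is a pair $(i,J)$, where $J$ is a child of $I_i$. For each such pair, call SEARCH with $I_i$ replaced by $J$, and also run FREEZE$(i,\min J)$.

**Answering a question.** Let the question be $(p,S)$ with $p=(J_i)_{i\in E}$. Put $u_i=\min J_i$ for $i\in E$ and $u_i=\alpha_i$ for $i\notin E$. Probe $Q=\prod_i[z_i]_{u_i}$, and let $\Phi$ be its $E$-face containing $z$. The answer is

- $O(p,E)$ if $Q$ is not a marker;
- $O(p,S)$ if $Q$ is a marker and $\eta_S>\lambda_S(\Phi)$;
- $O(p,E\setminus S)$ otherwise.

### 3.5 Correctness and Lookup Time

**Lemma 6.** *Every rule that matches $q$ is reported.*

*Proof.* Fix a rule $r$ that matches $q$, and write $\ell_i=\ell_i(r)$ and $t_i=t_i(r,z)$. Call a state *faithful* if $z\in r$ and the following hold:

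- (i) $\ell_i,t_i\in I_i$ for each $i\in E$;
- (ii) for each $i\notin E$, we have $\alpha_i\in\Lambda_{\le s}(\ell_i)$, and $[z_i]_{\alpha_i}$ contains an endpoint of $r_i$;
- (iii) each guess $\eta_S$ equals $h_S(P)$, where $P$ is the $E$-piece of $r$ at $z$.

One of the initial states is faithful. We show that a call with a faithful state either reports $r$ or makes another such call. This suffices, because each recursive call narrows a block or freezes a field.

*Step 1.* By (ii), the probed cell is a marker. Its corner $z$ lies in $r$, so the name of $r$ is tried and $r$ is reported.

*Step 2.* Here $a=\ell_i$, so $a+1\in\Lambda_s(\ell_i)$. By Lemma 2, the interval $[z_i]_{a+1}$ contains an endpoint of $r_i$, and one of its walls lies in $r_i$. Moving $z_i$ to that wall keeps $z$ in $r$. It changes neither this interval nor the values $t_j$ for $j\ne i$. FREEZE tries all guesses, so one of its calls is faithful.

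*Step 3.* Let $x$ be the grid point whose $i$-th coordinate is the child of $I_i$ containing $t_i$. Consider a question $(p,S)$. The piece $P$ meets $\Phi$ at $z$, and for $i\in E$,
$$x_i\ge p_i\iff t_i\ge u_i\iff P_i\subsetneq\Phi_i .$$
Hence $x\in O(p,F)$ exactly when $P$ has type $F$.

Suppose that $P$ has type $E$. Then $Q$ contains a vertex of $r$, by Lemma 2 and (ii). For each free $i$, the depth $u_i$ starts a child of a block containing $\ell_i$, so $u_i\in\Lambda_{\le s}(\ell_i)$. Thus $Q$ is a marker. It follows that the first kind of answer is truthful for $x$. The other two kinds are truthful by Lemma 3 and (iii).

By Lemma 5, some output pair $(i,J)$ has $t_i\in J$. If $\ell_i\in J$ as well, the call with $I_i=J$ is faithful. Otherwise $\ell_i<\min J\le t_i$, and $\min J\in\Lambda_{\le s}(\ell_i)$. Both parts of Lemma 2 apply at depth $\min J$, so FREEZE$(i,\min J)$ makes a faithful call as in Step 2. ∎

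**Lemma 7.** *If a probe takes time $\tau$, then a lookup in rank space takes time $2^{O(s)}k^{2^d}\tau\log w$. This holds even if probes return the records of other markers.*

*Proof.* The recursion has depth at most $d(s+1)$. Apart from the guesses, each call branches in at most $12d/\delta$ ways.

Guesses are renewed only when $E$ shrinks, and there are $k^{2^{|E|-1}}$ vectors of guesses for a nonempty $E$. Along a branch they contribute a factor of at most $k^{2^{d-1}+\dots+2+1}=k^{2^d-1}$. So there are $2^{O(s)}k^{2^d-1}$ calls. Each makes $O(\log w)$ probes and tries at most $k$ names. ∎

## 4 Efficient Implementation

It remains to choose the scales and store the markers. The next three subsections prove the three parts of Theorem 1. Rank space has polynomially many points, so all pieces, heights and records can be computed in polynomial time.

### 4.1 First Implementation: Hashing

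Let $K$ be the largest power of two that is at most $w^{\varepsilon/d}$, and set $g_j=\max\{1,w/K^j\}$. Then $s=O(1)$, and by (1) there are $O(nw^\varepsilon)$ markers. A cell and its record fit in $O(1)$ words, so perfect hashing gives $\tau=O(1)$. Lemmas 6 and 7 give part (a).

### 4.2 Second Implementation: Fingerprints

Use the same scales with $\varepsilon=1/3$. A minimal perfect hash function on $m$ keys of $O(w)$ bits takes $O(m+\log w)$ bits and can be evaluated in constant time [26]. We use one to assign an array slot to each marker.

The slot holds the record and a fingerprint of the marker. Fingerprints have $b=\lceil w^{2/3}\rceil$ bits and come from an independently drawn universal hash function. The markers themselves are not stored. The total size is $O(nw^{1/3}\cdot w^{2/3})$ bits, which is $O(n)$ words.

A probe accepts a cell if its fingerprint equals the one in the slot to which it hashes. Markers are always accepted, and any fixed other cell is accepted with probability at most $2^{-b}$. For a fixed packet, the error-free execution probes $w^{O(1)}$ cells, and these do not depend on the fingerprints. So the actual execution differs from it with probability at most $w^{O(1)}2^{-b}\le2^{-\sqrt{\log n}}$. Lemma 7 bounds the time in either case. This gives part (b).

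### 4.3 Third Implementation: Exact Probes in Linear Memory

We use the dictionary of Raman, Raman and Satti [27]. It stores $N$ elements from a universe of size $m$ in $\log\binom mN+O(N+\log\log m)$ bits. In constant time it decides membership and returns the rank of a member.

**The scales.** Write $R_j=w/g_j$, so that $R_0=1$. Let $K_j$ be the least power of two greater than $R_{j-1}^{1/(2d)}$, or $g_{j-1}$ if that is smaller. Then $2\le K_j\le2R_{j-1}^{1/(2d)}$ and $R_j\ge2^j$. Before the last step, $\log R_j$ grows by a factor of at least $1+1/(2d)$ per step. Hence $s=O(\log\log w)$. By (1),
$$|\mathcal C_j|=O\bigl(nj^dR_{j-1}^{1/2}\bigr).$$

**The encoding.** The set $\mathcal C_1$ has $O(n)$ cells. We number them and store them in a hash table.

For $j\ge2$, the *parent* of a cell $Q\in\mathcal C_j$ is the cell containing it whose depths are those of $Q$, rounded down to multiples of $g_{j-1}$. This rounding fixes $\Lambda_{\le j-1}(\ell)$ and maps $\Lambda_j(\ell)$ into $\Lambda_{j-1}(\ell)$. So the parent belongs to $\mathcal C_{j-1}$.

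We encode $Q$ by the number of its parent together with the $d$ bit strings that extend the prefixes of the parent. Each of these strings is shorter than $g_{j-1}$. We store the codes in a dictionary and number the cells of $\mathcal C_j$ by their ranks in it.

**The memory.** Since $\mathcal C_{j-1}\subseteq\mathcal C_j$, the universe of codes has size at most $|\mathcal C_j|2^{dg_{j-1}}$. The dictionary therefore takes $O(|\mathcal C_j|g_{j-1}+\log w)$ bits. Summing over $j$ gives
$$O\Bigl(nw\sum_{j}j^dR_{j-1}^{-1/2}\Bigr)+O(s\log w)=O(nw)\ \text{bits}.$$
The records are kept in an array indexed by the numbers in $\mathcal C_s$. They take $O(ns^dw^{1/2}w^{1/3})=O(nw)$ bits.

**The time.** To probe a cell, we look up its roundings to the scales $g_1,\dots,g_s$ in turn. If one of them is absent, the cell is not a marker. So $\tau=O(s)$. Since $2^{O(s)}=(\log w)^{O(1)}$, Lemma 7 gives part (c). This completes the proof of Theorem 1. ∎

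### 4.4 Paying Only for Dependencies

Let $\kappa(r)$ be the ply of the set of ancestors of $r$. In every feasible list, the position of $r$ is at least the number of its ancestors. That number can be $n$ even when $\kappa(r)=2$.

**Theorem 8.** *For fixed $d$ and an arbitrary ruleset, the best match $r$ of a packet can be found within the bounds of Theorem 1(a), or of Theorem 1(c), with $k$ replaced by $\kappa(r)$. For a packet that matches no rule, $k$ is the ply of the whole ruleset.*

*Proof.* For $j\ge0$, let group $j$ consist of the rules with $2^{j-1}<\kappa(r)\le2^j$. Consider the rules of one group that contain a given point. The one of lowest priority has all the others as dependencies, so group $j$ has ply at most $2^j$.

Build one structure per group, all in the same rank space. The memory bounds add up, apart from an overhead of $w^{O(1)}$ words for each of the $O(\log n)$ groups.

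Search the groups in increasing order, and stop at the first that contains a match. The best match $r$ is an ancestor of every other matching rule $r'$, so $\kappa(r)\le\kappa(r')$. Thus $r$ lies in the group where we stop. The search times are bounded by a geometric series, dominated by the term for that group. ∎

## 5 Is the Dependence on the Ply Necessary?

For $d=k=1$, classification contains predecessor search. With $U=n^2$, words of $O(\log n)$ bits and memory $n\log^{O(1)}n$, this takes $\Omega(\log\log U)$ time, even with bounded error [23]. So the time in Theorem 1(a) and (b) is optimal for constant $k$. We now let $k$ grow.

### 5.1 Lower Bound in the Cell-Probe Model

Pătraşcu [22] proved the following. Deciding whether a point lies in one of $m$ given rectangles, using $Z$ memory cells of $b$ bits, requires $\Omega(\log m/\log(Zb/m))$ accesses.

**Theorem 9.** *Consider deterministic classifiers for at most $n$ rules of ply at most $k$ on two fields, using $n\log^{O(1)}n$ memory cells of $O(\log n)$ bits. Some lookup requires $\Omega(\min\{k,\log n/\log\log n\})$ memory accesses.*

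*Proof.* We may assume $k\le\log n$. Take $m$ arbitrary rectangles in rank space, and build a tree of height $k$ and degree $O(m^{1/k})$ over the first axis. Split the first side of each rectangle into $O(km^{1/k})$ ranges of non-root nodes. At each node, merge the second sides that overlap.

The resulting $O(km^{1+1/k})$ rules have the same union as the rectangles. Their ply is at most $k$, because the rules on each level of the tree are disjoint.

Choose $m$ as large as possible so that this bound on the number of rules is at most $n$. Then $\log m=\Theta(\log n)$ and $\log(Zb/m)=O(k^{-1}\log n+\log\log n)$. Pătraşcu's bound gives the claim. ∎

### 5.2 Lower Bound for Tuple Space Search

A *tuple space scheme* stores a table whose entries are indexed by cells. Both the set of stored cells and their contents may depend arbitrarily on the ruleset. A lookup knows the packet and has unlimited computation, but it learns about the rules only by probing cells that contain the packet. In rank space, the structure of Section 4.1 is such a scheme.

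**Theorem 10.** *Fix $d\ge2$ and $\beta\ge1$. There is a constant $a$ such that for every $k\ge a$ and every power of two $B\ge k^a$, the following holds for some $n$ with $\log n=\Theta(k\log B)$.*

*Consider a deterministic tuple space scheme for at most $n$ rules of ply at most $k$, on $d$ fields of $O(\log n)$ bits. If it has at most $n\log^\beta n$ entries of $b\le\log^\beta n$ bits, then some lookup makes $\Omega(k^{d-1})$ probes.*

The theorem covers values of $k$ from large constants up to $\Theta(\log n/\log\log n)$.

*Proof.* **The ruleset.** Let $h=\lfloor k/(8d)\rfloor$. Each field has $h$ digits in base $B$, that is, $W=h\log B$ bits. A *shape* is a vector $t$ of $d$ positive integers with sum $h$. There are $N=\Theta(k^{d-1})$ shapes. A *$t$-cell* fixes the first $t_i$ digits of each field $i$, so there are $B^h$ such cells.

For every shape $t$, make each $t$-cell a rule independently with probability $\rho=B^{-1/2}$. Put $n=\lceil2N\rho B^h\rceil$. If $a$ is large enough, then
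$$N\le B^{1/4},\qquad (b+1)(W+1)^d\le B^{1/4},\qquad n\log^\beta n\le B^h .$$

The ply exceeds $k$ with probability at most $B^{dh}(N\rho)^k\le B^{-k/8}\le B^{-2}$. By a Chernoff bound, there are more than $n$ rules with probability at most $B^{-2}$. In either case we call the ruleset illegal and use the empty table.

**Restricting the probes.** Let the packet $q$ be uniformly random. Call a cell with depth vector $u$ *deep* if $\sum_iu_i\ge(h+2)\log B$. A deep cell contains $q$ with probability at most $B^{-h-2}$. Let $\mathcal E$ be the event that the ruleset is illegal or $q$ lies in a stored deep cell. Then $\Pr[\mathcal E]\le3B^{-2}$.

Call a cell *close* to $t$ if it is not deep and $u_i>(t_i-1)\log B$ for all $i$. In that case the integers $\lceil u_i/\log B\rceil-t_i$ are nonnegative and sum to at most $d+1$. So a cell is close to at most $(d+2)^d$ shapes.

Suppose that every lookup makes at most $N/(4(d+2)^d)$ probes. On illegal rulesets we cut it off after that many. Then for some shape $t$, it probes a cell close to $t$ with probability at most $1/4$.

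Modify the lookup so that it treats deep cells as absent without probing them, and gives up instead of probing a cell close to $t$. Let $G$ be the event that the modified lookup answers "no match". Let $X$ be the event that the $t$-cell containing $q$ is a rule. Outside $\mathcal E$, the two lookups agree unless the modified one gives up. Therefore
$$\Pr[G]\ge 1-\tfrac14-N\rho-3B^{-2}\ge\tfrac12,\qquad \Pr[G\cap X]\le3B^{-2}. \tag{2}$$

**Counting.** Fix all digits of $q$ except digit $t_i$ of each field $i$. The $B^d$ completions lie in distinct $t$-cells. Let $\Gamma$ be the set of completions for which $G$ holds.

Every cell that the modified lookup probes ignores at least one of the $d$ unfixed digits. So $\Gamma$ is determined by the table entries at a fixed set of at most $(W+1)^dB^{d-1}$ cells. It therefore has at most $2^{B^{d-3/4}}$ possible values.

Consider a fixed set of at least $B^d/4$ completions. By a Chernoff bound, fewer than $\rho B^d/8$ of them satisfy $X$ with probability at most $\exp(-B^{d-1/2}/32)$. By a union bound, this happens for some possible value of $\Gamma$ of that size with probability at most $1/12$.

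By (2), over both the ruleset and the fixed digits, $|\Gamma|\ge B^d/4$ with probability at least $1/3$. Hence
$$\Pr[G\cap X]\ge\bigl(\tfrac13-\tfrac1{12}\bigr)\frac\rho8=\frac{B^{-1/2}}{32},$$
which contradicts (2). ∎

## 6 Classification with Many Fields

We now let $d$ grow with $n$, and hidden constants no longer depend on $d$. This setting includes rules with arbitrary wildcard masks, by treating each bit as a field.

A *decision forest* is a rooted tree with three kinds of nodes:

- a *test* compares one field with a threshold and passes the packet to one of two children;
- a *fork* passes the packet to all its children;
- a *leaf* holds one rule and checks it against the packet.

Every packet must reach a leaf holding its best match. The cost of a lookup is the number of nodes it reaches. A list is a fork above leaves. A classifier with several trees, such as EffiCuts [5], has a fork at the root, and its multiway cuts can be written as sequences of tests.

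### 6.1 Lower Bound

**Theorem 11.** *Fix $C\ge1$. Let $n$ be sufficiently large, and let $\log^2n\le d\le n$. There are $n$ disjoint rules on $d$ one-bit fields such that every decision forest for them with at most $n^C$ nodes has average cost $\Omega(n^{1-10/\log d}/\log n)$ on uniformly random packets.*

*Proof.* **The ruleset.** Each rule fixes each bit independently with probability $\rho=\sqrt{6\ln n/d}=O(d^{-1/4})$, to a uniformly random value. Two rules overlap with probability $(1-\rho^2/2)^d\le n^{-3}$.

Put $D=\lceil(C+2)\log n\rceil$ and $a=\lceil10\log n/\log d\rceil$. For large $n$ we have $D\le d$ and $a\le\log n$. Call a rule *lucky* for a set of bits if it fixes at least $a$ of them. Since $D/a=O(\log d)$, a rule is lucky for a given set of $D$ bits with probability at most
$$(eD\rho/a)^a\le d^{-a/5}\le n^{-2}.$$
The probability that some set of $D$ bits has $D+1$ lucky rules is thus at most $d^Dn^{-(D+1)}\le1/n$. So we can fix a disjoint ruleset in which every set of at most $D$ bits has at most $D$ lucky rules.

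**The cost.** Take a forest for these rules and discard its unreachable nodes. Let $D(v)$ be the number of distinct bits tested above a node $v$. The average cost is $A=\sum_v2^{-D(v)}$.

For a rule $r$ and a packet in $r$, follow a path of the packet to a leaf holding $r$. Stop at the first node where one of three things happens: $a$ of the bits fixed by $r$ have been tested, $D$ bits have been tested, or the leaf is reached.

Such a *stopping node* $v$ is reached by at most a $2^{a-D(v)}$ fraction of the packets in $r$. Every packet in $r$ reaches one. So the quantities $2^{a-D(v)}$ sum to at least 1 over the stopping nodes of $r$.

Now sum over all rules. The nodes with $D(v)=D$ contribute at most $n\cdot n^C\cdot2^{a-D}\le1$ in total. Any other node is a stopping node for at most $D$ lucky rules and for the rule it holds, if any. Hence
$$n\le1+(D+1)2^aA,$$
which gives the claim. ∎

### 6.2 Upper Bound

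A balanced cut may pass through many rules. Instead of replicating them, we separate only two small groups of extreme rules and search the remaining rules in a third subtree.

**Theorem 12.** *Let $\gamma=1/(2\log 4d)$. Any $n$ rules of ply at most $k$ on $d$ range fields have a decision forest with $O(n)$ nodes that stores each rule once and has worst-case cost $O(k^\gamma n^{1-\gamma})$.*

*Proof.* **The construction.** A set of $m\le2k$ rules is stored as a list. For $m>2k$, put $y=\lceil m/(4d)\rceil$. We claim that in some field, the $y$-th smallest right endpoint is less than the $y$-th largest left endpoint.

Suppose not. In each field $i$, choose $z_i$ between these two endpoints. Then $z_i$ misses at most $2(y-1)$ of the intervals. So the point $z$ lies in at least $m-2d(y-1)>m/2>k$ rules, a contradiction.

Thus one test separates $y$ rules from $y$ other rules. We create a fork with two children. One child is this test, with the two groups stored recursively below it. The other stores the remaining $m-2y\ge1$ rules recursively. A packet reaches every rule that it matches, and the forest has $O(n)$ nodes.

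**The cost.** A packet enters one set of size $y$ and one of size $m-2y$. Let $\rho=y/m\ge1/(4d)$. Using $\gamma\le1/4$ and Bernoulli's inequality,
$$\rho^{1-\gamma}+(1-2\rho)^{1-\gamma}\le\sqrt2\,\rho+1-2(1-\gamma)\rho\le1 .$$
By induction, the lengths $m_j$ of the lists reached by a packet satisfy $\sum_jm_j^{1-\gamma}\le n^{1-\gamma}$. Since $m_j\le2k$, we get
$$\sum_jm_j\le(2k)^\gamma n^{1-\gamma}.$$
Each fork above the lists sends the packet into two nonempty sets, so the other nodes reached add only a constant factor. ∎

This also speeds up any feasible list, such as one produced by Move-Recursively-Forward. Split the list at the positions $1,2,4,\dots$, build a forest for each segment, and search the segments in order until one contains a match. That segment contains the best match, because the list is feasible. A rule at position $m$ is then found at cost $O(\min\{m,k^\gamma m^{1-\gamma}\})$, still with no replication.

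## 7 Conclusions and Future Directions

For a fixed number of fields, bounded ply is enough to combine linear memory with lookup time polynomial in $\log\log U$. With many fields it still gives sublinear lookups, and we determined the order of the best possible saving in the exponent for decision forests on disjoint rules.

Several questions remain. For tuple space schemes, the right exponent of $k$ lies between $d-1$ and $\max\{2^d,4d+1\}$. We do not know whether linear memory and $O(\log\log U)$ time can be achieved together without errors. Finally, we have not handled insertions and deletions. One new rule can change the heights of many pieces, much as it can force many rules to move in a list [1]. Maintaining or avoiding these heights is the natural next step toward a self-adjusting version.
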